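# Limits of Muon Hyperparameter Transfer under Width–Depth Scaling: A Counterexample at Every Odd Power of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral condition for μP prescribes the size of Muon's updates in a residual network of width $n$ and depth $L$, however $n$ compares with $L$. We show that it cannot be strengthened into a general guarantee of a joint limit or of learning-rate transfer.

For two-layer blocks with quadratic activation, every odd $p$, every number of steps $T$ and every $R\ge8$, we construct a scalar regression task on which full-batch Muon changes behavior at $n\asymp L^p$. On one side of this threshold, a constant learning rate $\eta_\star$ divides the loss by at least $R$ in $T$ steps. On the other side it multiplies the loss by at least $R$, and no fixed rate up to $R\eta_\star$ removes more than a $1/R$ fraction of the loss. The result allows momentum and either exact or Newton–Schulz orthogonalization.

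We also treat activations such as tanh and GELU. Take a batch of linearly independent inputs that is smaller than the number of classes and repeats a label. One small step of exact Muon on the hidden weights then gives different logits for $L\ll n$ and for $L\gg n$. Both results hold as $n,L\to\infty$ with $L$ polynomially bounded in $n$.

## 1 Introduction

Maximal update parameterization (μP) is used to tune hyperparameters (HPs) on a small model and reuse them on a large one [2, 3]. Zheng et al. [1] extend its spectral formulation [4] to joint width–depth scaling. For blocks with at least two layers they obtain the CompleteP multiplier $1/L$ [5, 6]. They observe that a normalized optimizer such as Muon [7] needs no further depth correction, in agreement with [8]. Their condition does not restrict the relative growth of $n$ and $L$.

For gradient descent this freedom is justified. The width and depth limits commute during training under the $1/L$ multiplier [11, 12], and under the $1/\sqrt L$ multiplier for linear networks [13]. For Muon, however, the depth rule rests on norm estimates and experiments. Zheng et al. note that their theory does not guarantee exact transfer at finite size. This leaves the asymptotic question: *does the Muon rule yield one limit and one optimal learning rate, at least when the width is a large power of the depth?*

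We answer this question negatively. Our contributions are as follows.

First, for quadratic activation and each odd $p$, we construct a task with a transition at $n\asymp L^p$ (Theorem 3.1). The task depends on $p$ and on the number of steps, but not on the model size. Transferring a tuned learning rate across the transition can increase the loss by any prescribed factor. In particular, no polynomial lower bound on width makes the width-first limit accurate on all tasks.

Second, we identify the cause. Finite depth contributes a gradient of order $L^{-p/2}$, and the random initial output contributes one of order $n^{-1/2}$. Both vanish in the limit, but Muon rescales whichever is larger to order one. The normalization that removes the depth factor in [1] thereby makes the update depend on the shape of the network.

Finally, we show that shape dependence also occurs with standard smooth activations and a non-vanishing gradient. For one exact Muon step, a repeated label in a small classification batch suffices (Theorem 4.1).

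## 2 Preliminaries

Additional related work is discussed in Appendix A.

### 2.1 Mathematical Notations and Properties

**Scaling notation.** All limits are taken along sequences $n,L\to\infty$ with $L\le n^{O(1)}$. "With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P,o_P$ denote orders in probability.

**Vector and matrix norms.** For $a,b\in\mathbb R^n$, put
$$\langle a,b\rangle=a^\top b/n,\qquad \|a\|=\langle a,a\rangle^{1/2},\qquad \|a\|_4=\Big(\tfrac1n\sum_i a_i^4\Big)^{1/4},\qquad a\otimes b=ab^\top/n .$$
Products $a\odot b$ and powers $a^2$ are entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the usual matrix norms, and $\operatorname{Gram}X=X^\top X/n$.

We use three standard properties.

- **(P1) Transposition.** Let $\mathcal T$ be a matrix independent of standard Gaussian vectors $w,w'$. Then $|\mathcal T^\top w|$ and $|\mathcal Tw'|$ have the same law, because $\mathcal T$ and $\mathcal T^\top$ have the same nonzero singular values.
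- **(P2) Gaussian conditioning** [19]. Suppose a matrix $W$ with i.i.d. centered Gaussian entries is observed through adaptively chosen products $Wh$ and $W^\top w$. Let $\Pi_1,\Pi_2$ project onto the spans of the past $h$'s and $w$'s. Given the past, $\Pi_2^\perp W\Pi_1^\perp$ is distributed as $\Pi_2^\perp\widetilde W\Pi_1^\perp$, where $\widetilde W$ is an independent copy.
- **(P3) Averaging.** Suppose $\xi_1,\dots,\xi_L,\xi$ are w.h.p. bounded by a constant, and $\xi_{\lceil sL\rceil}-\xi=o_P(1)$ for each $s\in(0,1)$. Then $\frac1L\sum_l\xi_l-\xi=o_P(1)$, by dominated convergence.

### 2.2 Muon under Width–Depth μP

We use the parameterization of [1] with unit base constants:
$$h_0(x)=Ux,\qquad h_l=h_{l-1}+\tfrac1L B_l\,\phi(A_lh_{l-1}),\qquad f(x)=\tfrac1nV^\top h_L. \tag{1}$$
All initial entries are independent. Those of $U\in\mathbb R^{n\times d_{\rm in}}$ and $V\in\mathbb R^{n\times d_{\rm out}}$ are $\mathcal N(0,1)$. Those of $A_l,B_l\in\mathbb R^{n\times n}$ are $\mathcal N(0,1/n)$.

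Muon updates each weight $W$ by
$$M^t=\mu M^{t-1}+\nabla_W\mathcal L(\text{weights at step }t),\qquad W^{t+1}=W^t-\eta_W\Psi(M^t),\qquad M^{-1}=0 .$$
Here $\eta_W=\eta$ for hidden weights and $\eta_W=\eta\sqrt n$ for $U,V$. For a compact SVD $M=\sum_j\sigma_j\mathsf u_j\mathsf v_j^\top$, set
$$\Psi(M)=\sum_j\psi(\sigma_j/\|M\|_F)\,\mathsf u_j\mathsf v_j^\top,$$
where $\psi$ is Lipschitz on $[0,1]$ and $\psi(1)=1$.

The choice $\psi\equiv1$ is exact Muon, whose updates satisfy the spectral condition of [1] by construction. A polynomial $\psi$ covers any fixed number of Newton–Schulz iterations, once its positive value at $1$ is absorbed into $\eta$. On this architecture, the Muon-Kimi rule of [1] is the same update up to a constant factor.

We need one property of $\Psi$. If $\|M-\lambda\,a\otimes b\|_F\le\epsilon|\lambda|\,\|a\|\|b\|$ with $\lambda\ne0$, then
$$\langle a,\Psi(M)b\rangle=(\operatorname{sgn}\lambda+O(\epsilon))\,\|a\|\|b\| . \tag{2}$$
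Indeed, by the Weyl and Wedin perturbation bounds [20], $\sigma_1/\|M\|_F=1+O(\epsilon)$ and the leading singular directions are within $O(\epsilon)$ of those of $\lambda\, a\otimes b$. The remaining part of $\Psi(M)$ is bounded and acts on their orthogonal complements.

## 3 Failure of Learning-Rate Transfer at $n\asymp L^p$

### 3.1 Problem Setup

Take $\phi(z)=z^2$ and $d_{\rm in}=d_{\rm out}=1$, and write $u,v$ for $U,V$. All weights are trained on the full-batch loss $\mathcal L=\frac12\sum_i(f(x_i)-y_i)^2$.

The initial loss converges in probability to $\frac12|y|^2$. We measure the loss after $T$ steps by the ratio
$$\varrho(\eta)=|f^T-y|^2/|y|^2,$$
where $f^T$ is the vector of predictions.

Given $p$, call a sequence of shapes *wide* if $n/L^p\to\infty$ and *deep* if $n/L^p\to0$. Call the wide regime *favorable* when $T$ is odd, and the deep regime favorable when $T$ is even.

### 3.2 Main Result

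**Theorem 3.1.** Fix $\psi$, $\mu\in(0,1)$, $T\ge1$, an odd $p\ge1$ and $R\ge8$. There are a finite data set with $p+1$ distinct inputs and a rate $\eta_\star>0$ such that, for each fixed $\eta\in(0,R\eta_\star]$, the following hold w.h.p.

1. In the favorable regime, $\varrho(\eta_\star)\le1/R$, and $\varrho(\eta)\ge1/2$ if $\eta\le\eta_\star/8$.
2. In the other regime, $\varrho(\eta)\ge1-1/R$, and $\varrho(\eta)\ge R$ if $\eta\ge\eta_\star/R$.

Consider any finite sweep in $(0,R\eta_\star]$ that contains $\eta_\star$. In the favorable regime it selects a rate above $\eta_\star/8$, and that rate multiplies the loss by at least $R$ in the other regime. Retuning within this range does not recover the favorable loss.

The wide regime places no upper bound on $n$. By a diagonal argument, its conclusions also hold when $n\to\infty$ first and $L\to\infty$ afterwards. For $p=101$, this width-first limit therefore mispredicts the loss even along $n=L^{100}$.

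> **Takeaway 1.** The spectral condition fixes the size of Muon's updates, but their effect can depend on $n/L^p$. No polynomial width guarantees that the width-first limit predicts the trained loss on every task.

### 3.3 Theoretical Derivation

We first construct the task and reduce training to two scalars. We then show that the first update separates the regimes, and that the separation persists for $T$ steps.

#### 3.3.1 Construction of the Task

Let $K$ be a large integer and $N=K^7$. Take $N$ copies of the input $x_0=1/4$, each with label $\delta>0$. Add the $p$ points
$$x_i=iK^2,\qquad y_i=-\frac{\delta N\,\ell_i(1/4)}{16\,x_i^2},\qquad 1\le i\le p,$$
where the $\ell_i$ are the Lagrange basis polynomials for $x_1,\dots,x_p$. Set $\eta_\star=2\delta/T$.

Write $m_k=\sum x^k$ and $Y_k=\sum yx^k$, summing over all samples. Lagrange interpolation is exact below degree $p$, so
$$Y_2=\dots=Y_{p+1}=0,\qquad Y_{p+2}=\tfrac{\delta N}{16}\prod_{i=1}^p(\tfrac14-x_i)\ne0. \tag{3}$$
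As $K\to\infty$, the values $\ell_i(1/4)$ stay bounded, so $|y_i|\le C_p\delta K^3$ for $i\ge1$. Hence
$$|y|^2\sim N\delta^2,\qquad Y_1\sim\tfrac{N\delta}4,\qquad m_2\sim\tfrac N{16},\qquad m_3\sim\tfrac N{64},\qquad m_4\ge KN. \tag{4}$$

We choose $K$ large in terms of $p,T,R,\mu$, and then choose $\delta$ small. Constants in $O(\cdot)$ may depend on $K$ and the other fixed parameters, but not on $\delta,\eta,n,L$. Note that $\eta=O(\delta)$.

#### 3.3.2 Reduction to Two Coordinates

At any weights, put $a_l=A_lh_{l-1}$ and $z_l=a_l^2$. Define the backward pass by
$$g_L=v,\qquad b_l=B_l^\top g_l,\qquad q_l=2a_l\odot b_l,\qquad g_{l-1}=g_l+\tfrac1LA_l^\top q_l .$$
The gradients of $f(x)$ are
$$L\nabla_{B_l}f=g_l\otimes z_l,\quad L\nabla_{A_l}f=q_l\otimes h_{l-1},\quad n\nabla_uf=xg_0,\quad n\nabla_vf=h_L. \tag{5}$$

From now on $A_l,B_l,u,v$ denote initial values, and $\Delta^t$ denotes displacement after $t$ steps. Define
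$$\bar a_l=A_lu,\qquad \bar b_l=B_l^\top v,\qquad \bar z_l=\bar a_l^2,\qquad \bar q_l=2\bar a_l\odot\bar b_l .$$
Gaussian concentration [21] and a union bound give, w.h.p. and uniformly in $l$,
$$\|A_l\|_{\rm op},\|B_l\|_{\rm op}\le3,\quad \|u\|,\|v\|=1+o(1),\quad \|\bar z_l\|=\sqrt3+o(1),\quad \|\bar q_l\|=2+o(1). \tag{6}$$
The two coordinates are
$$\alpha_t=\langle v,\Delta^tu\rangle+\langle\Delta^tv,u\rangle,\qquad \beta_t=\frac1L\sum_l\Big(\langle v,\Delta^tB_l\,\bar z_l\rangle+\langle\bar q_l,\Delta^tA_l\,u\rangle\Big).$$

**Lemma 3.2.** Fix the inputs, $T$ and $\psi$. There are $C,\eta_0>0$, independent of the labels, such that for each fixed $\eta\in(0,\eta_0]$, w.h.p., for all $t\le T$, all layers and all training inputs $x$,
$$\|h_l^t-xu\|,\ \ \|g_l^t-v\|,\ \ \|z_l^t-x^2\bar z_l\|,\ \ \|q_l^t-x\bar q_l\|\ \le\ C\eta, \tag{7}$$
$$|f^t(x)-\alpha_tx-\beta_tx^2|\le C\eta^2. \tag{8}$$
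At $t=0$ the four norms in (7) are $O_P(L^{-1/2})$.

The proof is in Appendix B.

#### 3.3.3 The First Update

Let $c=2+\sqrt3$.

**Lemma 3.3.** For the task above and fixed $\eta$,
$$\beta_1=o_P(1)\ \text{ in the wide regime},\qquad \beta_1=-c\eta\operatorname{sgn}\langle u,v\rangle+o_P(1)\ \text{ in the deep regime}.$$

The proof is in Appendix C. Informally, each additional power of $x$ in the gradient costs a factor $L^{-1/2}$. By (3), the labels first contribute at relative order $L^{-p/2}$. For odd $p$, a symmetry makes this contribution leave $\beta$ unchanged. The initial output contributes at order $n^{-1/2}$, in a direction that moves $\beta$ by a full step.

#### 3.3.4 Later Updates

All residuals are $O(\delta)$. Combining (5), (7), (8) and $Y_2=0$, the momenta satisfy
$$LM^t_{B_l}=\omega_t\,v\otimes\bar z_l+O(\delta\eta),\qquad LM^t_{A_l}=\omega_t\,\bar q_l\otimes u+O(\delta\eta),$$
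$$nM^t_u=\nu_tv+O(\delta\eta),\qquad nM_v^t=\nu_tu+O(\delta\eta).$$
The errors are in Frobenius and RMS norm respectively, and
$$\omega_t=\sum_{s\le t}\mu^{t-s}(\alpha_sm_3+\beta_sm_4),\qquad \nu_t=\sum_{s\le t}\mu^{t-s}(\alpha_sm_2+\beta_sm_3-Y_1).$$
By (2) and (6),
$$|\omega_t|\ge\eta m_3\ \Longrightarrow\ \beta_{t+1}-\beta_t=-c\eta\operatorname{sgn}\omega_t+O(\delta\eta). \tag{9}$$
The updates of $u,v$ have RMS norm at most $\eta$, so $|\alpha_t|\le3t\eta$. If $\nu_t\le-\kappa\eta$ for a constant $\kappa>0$, then
$$\alpha_{t+1}-\alpha_t=2\eta+O(\delta\eta). \tag{10}$$
This applies at $t=0$, because $\nu_0=-Y_1$ and $\eta=O(\delta)$.

We claim that $\beta_t=c\eta\,j_t+O(\delta\eta)$ for $t\le T$, where
$$(j_0,j_1,\dots)=\begin{cases}\pm(0,1,0,-1,0,1,\dots)&\text{in the deep regime},\\ (0,0,-1,0,1,0,-1,\dots)&\text{in the wide regime}.\end{cases} \tag{11}$$

Lemma 3.3 gives $j_1$. In the wide regime, (10) gives $\omega_1=2\eta m_3+O(\delta\eta)$, so $j_2=-1$ by (9).

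Now let $\pi_t=\sum_{s\le t}\mu^{t-s}j_s$, and start from the first nonzero $j_t$. Along either sequence in (11), induction gives $j_t\pi_t\in[1-\mu^2,1]$ when $j_t\neq0$, and $\pi_t=\mu\pi_{t-1}$ otherwise. Therefore
$$|\pi_t|\ge\mu(1-\mu^2),\qquad j_{t+1}=j_t-\operatorname{sgn}\pi_t .$$
If the claim holds up to time $t$, then
$$|\omega_t-c\eta m_4\pi_t|\le3T^2\eta m_3+O(\delta\eta).$$
By (4), we may choose $K$ so that $c\,m_4\mu(1-\mu^2)\ge(3T^2+2)m_3$. For small $\delta$, we get $|\omega_t|\ge\eta m_3$ and $\operatorname{sgn}\omega_t=\operatorname{sgn}\pi_t$. Then (9) completes the induction.

In particular, $j_T=0$ in the favorable regime and $|j_T|=1$ in the other.

#### 3.3.5 The Final Loss

**The favorable regime at $\eta_\star$.** We show by induction that $\alpha_t=2t\eta_\star+O(\delta^2)$ for $t\le T$. If this holds at a time $s\le T-1$, then (4), (11) and $c/4<1$ give
$$\alpha_sm_2+\beta_sm_3-Y_1\le\tfrac{N\eta_\star}{16}\big(2s+\tfrac c4-2T+o_K(1)\big)+O(\delta^2)\le-\tfrac{N\eta_\star}{16}.$$
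Here $o_K(1)\to0$ as $K\to\infty$. Thus (10) applies at every step, and $f^T(x)=4\delta x+O(\delta^2)$.

The function $4\delta x$ fits all $N$ copies of $x_0$. At each of the other $p$ points its error is at most $C_p\delta K^3$. Hence
$$\varrho(\eta_\star)\le C_p'/K+O(\delta)\le1/R .$$

**Small rates.** Put $\theta=\eta/\eta_\star$. In either regime, (8) and $Y_2=0$ give
$$y^\top f^T=\alpha_TY_1+O(\delta\eta^2)\le T\eta\delta N=2\theta N\delta^2 .$$
Since $|y|^2\ge N\delta^2$, we obtain $\varrho(\eta)\ge1-4\theta$. This proves part 1.

**The other regime.** Here $|j_T|=1$. For large $K$ and small $\delta$,
$$|f^T|\ge c\eta\sqrt{m_4}-3T\eta\sqrt{m_2}-O(\delta\eta)\ge\eta\sqrt{KN}.$$
Consequently,
$$\varrho(\eta)\ge1+\frac{N\delta^2}{|y|^2}\Big(\frac{4K\theta^2}{T^2}-4\theta\Big),\qquad \frac{N\delta^2}{|y|^2}\in[\tfrac12,1].$$
The bracket is always at least $-T^2/K$. For $\theta\ge1/R$ and $K\ge RT^2$, it is at least $\frac4R\big(\frac K{RT^2}-1\big)$. Taking $K$ large proves part 2. ∎

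## 4 Extension to Standard Activations

The previous task makes the rescaled hidden gradient vanish in the limit. For exact Muon, a loss of rank is already enough.

Let $\phi\in C^2$ be non-affine, with bounded $\phi'$ and $\phi''$. Examples are tanh, GELU and SiLU. Take $N$ linearly independent inputs, $d_{\rm out}>N$ classes and the cross-entropy loss.

Keep $U,V$ fixed and apply one exact Muon step of size $\eta$ to the hidden weights. Let $F_\eta\in\mathbb R^{d_{\rm out}\times N}$ be the resulting logits. Let $\Pi$ project onto the space $\mathcal W$ of zero-sum vectors supported on classes absent from the batch. Thus $\Pi F_\eta$ measures how far the absent classes are from being equally likely.

**Theorem 4.1.** In this setting, suppose two samples share a label. There are $\gamma,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, w.h.p.,
$$\|\Pi F_\eta\|_F\le\tfrac14\gamma\eta\quad\text{if }L/n\to0,\qquad\qquad \|\Pi F_\eta\|_F\ge\tfrac34\gamma\eta\quad\text{if }L/n\to\infty .$$

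The proof is in Appendix D. For this class of activations, gradient descent has the same limit along all power-law shapes [12], so the dependence on shape comes from the optimizer.

> **Takeaway 2.** Exact Muon can have shape-dependent limits with standard activations and ordinary class labels, already after one step.

## 5 Conclusion

The Muon rule of [1] controls update norms at every width and depth. Our examples show that it does not, in general, imply a joint limit or asymptotic learning-rate transfer. A positive theorem covering these architectures must restrict the task or the scaling path, or modify the optimizer or its initialization.

**Limitations and Discussion.** Both results use nonlinear blocks, a random readout, and normalization without an additive offset. They do not cover AdamW or damped Shampoo.

Theorem 3.1 is a worst-case construction with a constant learning rate, a fixed horizon and a bounded sweep. Its two regimes differ in the phase of an oscillation, which is why the favorable side alternates with $T$. It does not separate the best iterate over time, and it makes no claim about decaying schedules.

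Theorem 4.1 concerns a single step and exact orthogonalization. Neither theorem contradicts the transfer observed in the language-model experiments of [1].

## References

1. C. Zheng, R. Wang, X. Zhang, C. Li. Spectral condition for μP under width–depth scaling. arXiv:2603.00541.
2. G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
3. G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
4. G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.
5. N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618.
6. B. Bordelon, H. Chaudhry, C. Pehlevan. Infinite limits of multi-head transformer dynamics. NeurIPS, 2024.
7. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
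8. S. Qiu, Z. Chen, H. Phan, Q. Lei, A. G. Wilson. Hyperparameter transfer enables consistent gains of matrix-preconditioned optimizers across scales. arXiv:2512.05620.
9. S. Hayou, G. Yang. Width and depth limits commute in residual networks. ICML, 2023.
10. L. Chizat. The hidden width of deep ResNets. arXiv:2509.10167.
11. L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168.
12. L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
13. R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.
14. S. Hayou. A proof of learning rate transfer under μP. 2025.
15. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
16. G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.
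17. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
18. P. Jawanpuria, B. Garai, B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747.
19. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
20. G. W. Stewart, J. Sun. *Matrix Perturbation Theory*. 1990.
21. R. Vershynin. *High-Dimensional Probability*. 2018.

## Appendix A: Additional Related Work

**Joint limits.** Commutation at initialization is due to Hayou and Yang [9], and the covariance recursion in Appendix C is in the spirit of their analysis. The closest results during training are [10–13]. They treat gradient descent or Lipschitz update rules, which exclude normalization at a vanishing gradient.

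Shape dependence is known for non-residual networks at $n\asymp L$ [15]. For residual networks it is known when the embedding dimension is comparable to depth times hidden width [10]. Our networks lie outside both regimes. We know of no earlier transition at arbitrarily high powers of depth.

**Optimizers and transfer.** Learning-rate transfer across width is proved for linear MLPs trained by gradient descent in [14]. Qiu et al. [8] derive the Muon depth rule, and report finite-width drift for other matrix-preconditioned methods. The role of regularity of the update rule in infinite-width limits is discussed in [16].

**Ideas used in the construction.** Making labels orthogonal to low-degree polynomials is the idea behind the information exponent [17]. Here it determines a power of depth. The failure of normalized updates to settle at a constant step size is known; see [18] for Muon. The conditioning method (P2) is due to Bolthausen and is developed in [19].

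## Appendix B: Proof of Lemma 3.2

### B.1 Hidden Vectors Are Delocalized

Let $\mathcal P_l$ be the span of $\bar a_l,\bar b_l$ and all $a_l^t(x),b_l^t(x)$ with $t\le T$. We show that w.h.p.
$$\|w\|_4\le C\|w\|\qquad\text{for all }l\text{ and all }w\in\mathcal P_l. \tag{12}$$

Fix $l$ and condition on all initial weights except $A_l,B_l$. The run observes these two matrices through a bounded number of adaptive products $A_lh$, $A_l^\top q$, $B_lz$ and $B_l^\top g$. Include $A_lu$ and $B_l^\top v$ among them.

By (P2), each new $A_lh$ is a linear combination of earlier products of this form, earlier $q$'s, and one fresh standard Gaussian vector. The same holds for $B_l^\top g$, with $z$'s in place of $q$'s. We enlarge the probability space as needed to realize these Gaussian vectors.

The map $\Psi$ does not enlarge row or column spaces. Hence $\Delta^tA_l\,h$ lies in the span of earlier $q$'s, and $(\Delta^tB_l)^\top g$ lies in the span of earlier $z$'s. Also $z=a^2$ and $q=2a\odot b$.

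By induction, each vector of $\mathcal P_l$ is an entrywise polynomial of degree at most $D$ in at most $D$ independent standard Gaussian vectors, with possibly random coefficients. Here $D$ depends only on $T$ and the number of distinct inputs.

On this finite-dimensional polynomial space, the Gaussian $L^4$ and $L^2$ norms are equivalent. The empirical moments of degree at most $4D$ are within any fixed tolerance of their means, except with probability $O(n^{-k})$ for every $k$. On that event, the empirical norms are equivalent for all coefficients simultaneously. A union bound over $l$ proves (12).

### B.2 Forward and Backward Estimates

Put
$$S_l=\frac1L\sum_{k>l}A_k^\top\bar q_k,\qquad \rho=\max_l\Big\|\frac1L\sum_{k\le l}B_k\bar z_k\Big\|+\max_l\|S_l\| .$$
Given $u,v$, the summands are independent across $k$ and change sign under $B_k\mapsto-B_k$. Their second moments are bounded when $\|u\|,\|v\|\le2$. Doob's inequality gives $\rho=O_P(L^{-1/2})$.

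Fix $t$ and drop it from the notation. Set $r=\rho$ if $t=0$, and $r=\rho+\eta$ otherwise. All displacements have operator or RMS norm $O(r)$.

Define $e_l=h_l-xu$ and
$$d_l=a_l-x\bar a_l=A_le_{l-1}+\Delta A_l\,h_{l-1}\in\mathcal P_l .$$
While $\|e_{l-1}\|\le1$, (6) and (12) bound both $\|d_l\|_4$ and $\|z_l-x^2\bar z_l\|$ by $C(\|e_{l-1}\|+r)$. Moreover,
$$e_l=x\Delta u+\frac{x^2}L\sum_{k\le l}B_k\bar z_k+\frac1L\sum_{k\le l}\big[B_k(z_k-x^2\bar z_k)+\Delta B_k\,z_k\big]. \tag{13}$$
For small $r$, Grönwall's inequality gives $\|e_l\|\le Cr<1$ for all $l$.

Likewise, $b_l-\bar b_l\in\mathcal P_l$ gives $\|q_l-x\bar q_l\|\le C(\|g_l-v\|+r)$. We have
$$g_l-v=\Delta v+xS_l+\frac1L\sum_{k>l}\big[A_k^\top(q_k-x\bar q_k)+(\Delta A_k)^\top q_k\big].$$
A backward application of Grönwall's inequality gives $\|g_l-v\|\le Cr$. This proves (7) and the assertion at $t=0$.

### B.3 The Output

Insert (13) into $f=\langle v+\Delta v,\ xu+e_L\rangle$. Use $z_k-x^2\bar z_k=2x\bar a_k\odot d_k+d_k^2$ and $\|d_k^2\|=O(r^2)$. This yields
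$$f=x\langle u,v\rangle+\alpha x+\beta x^2+\frac xL\sum_k\langle A_k^\top\bar q_k,e_{k-1}\rangle+O(r^2+\rho).$$
Summation by parts gives
$$\frac1L\sum_k\langle A_k^\top\bar q_k,e_{k-1}\rangle=\langle S_0,e_0\rangle+\sum_{k=1}^{L-1}\langle S_k,e_k-e_{k-1}\rangle=O(\rho),$$
because $\|e_k-e_{k-1}\|=O(1/L)$. For fixed $\eta$, w.h.p. $\rho+|\langle u,v\rangle|\le\eta^2$. This proves (8). ∎

## Appendix C: Proof of Lemma 3.3

All features in this appendix are evaluated at initialization.

### C.1 Interpolation Coordinates

Put $\tau=x/\sqrt L$, and let $\hat h_l=h_l/x$, $\hat a_l=a_l/x$, $\hat z_l=z_l/x^2$ and $\hat q_l=q_l/x$. Then
$$\hat h_l=\hat h_{l-1}+L^{-1/2}\,\tau\,B_l\hat a_l^2 .$$

Identify a function on the $p+1$ nodes $\tau_i=x_i/\sqrt L$ with the coefficients of its interpolating polynomial of degree at most $p$. Products become multiplication modulo $\prod_i(\tau-\tau_i)$. This bilinear operation converges to multiplication modulo $\tau^{p+1}$, which we use in all limiting formulas.

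Let $H_l,Z_l,G_l,Q_l\in\mathbb R^{n\times(p+1)}$ be the coefficient matrices of $\hat h_{l-1},\hat z_l,g_l,\hat q_l$. Index their columns from $0$, and let $\mathbf e_0$ be the corresponding first basis vector. Let $\mathsf P=\operatorname{diag}((-1)^j)$, which represents the substitution $\tau\mapsto-\tau$.

**Claim C.1.** If $l/L\to s\in(0,1)$, each of the four Gram matrices converges in probability to a deterministic positive definite matrix that commutes with $\mathsf P$.

*Proof.* **A general recursion.** Consider
$$X_k=X_{k-1}+L^{-1/2}B_k\Phi_L(A_kX_{k-1}),$$
where $X_k$ has a fixed number of columns. The quadratic maps $\Phi_L$ act on rows and converge coefficientwise to $\Phi$. Assume the starting value is independent of later weights and its Gram matrix converges in probability to a constant.

Given the past, the increment of $\operatorname{Gram}X_k$ has mean $L^{-1}\mathbb E[\Phi_L(\xi)\Phi_L(\xi)^\top]$, with $\xi\sim\mathcal N(0,\operatorname{Gram}X_{k-1})$. This mean is polynomial in the Gram matrix. The increment has variance $O(1/(nL))$ while the Gram matrix stays bounded.

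Stop the process when it leaves a bounded set. Doob's and Grönwall's inequalities then show that the Gram matrix follows
$$\dot\Sigma=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\big[\Phi(\xi)\Phi(\xi)^\top\big] \tag{14}$$
uniformly in probability, provided the solution exists up to time $1$.

**Forward vectors.** For $\hat h$, we have $\Phi(\mathsf a)=\tau\mathsf a^2$ and $\Sigma(0)=\mathbf e_0\mathbf e_0^\top$. Coordinate $j$ of $\Phi$ involves only coordinates below $j$. Thus (14) is triangular and has a global solution. It is invariant under $\Sigma\mapsto\mathsf P\Sigma\mathsf P$, so uniqueness gives $\mathsf P\Sigma(s)\mathsf P=\Sigma(s)$.

We have $\Sigma_{00}=1$. Suppose the leading $j\times j$ block is positive definite at all positive times. The first $j$ coefficients of $\mathsf a^2$ then have a density, since squaring has Jacobian determinant $(2\mathsf a_0)^j$. So the block of $\dot\Sigma$ with indices $1,\dots,j$ is positive definite. Integrating and adding $\mathbf e_0\mathbf e_0^\top$ gives positivity of the leading $(j+1)\times(j+1)$ block.

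This proves the claim for $H_l$. The limit for $Z_l$ is $\mathbb E[\mathsf a^2(\mathsf a^2)^\top]$ with $\mathsf a\sim\mathcal N(0,\Sigma(s))$. It has both properties for the same reasons.

**Backward vectors.** Let $J_l=\partial h_L/\partial h_l$. Then
$$g_l=J_l^\top v,\qquad \hat q_l=\big(J_lB_l\operatorname{diag}(2\hat a_l)\big)^\top v,$$
and both matrices are independent of $v$. Apply (P1) to each fixed linear combination of their interpolation coefficients, and polarize. It then suffices to study the Gram matrix at layer $L$ of the forward tangent recursion
$$w_k=w_{k-1}+2L^{-1/2}\tau\,B_k(\hat a_k\odot A_kw_{k-1}).$$
It starts from $w_l=w$ or $w_l=B_l(2\hat a_l\odot w)$, where $w$ is an independent standard Gaussian vector.

Apply (14) to $(\hat h,w)$, with $\Phi(\mathsf a,\mathsf w)=(\tau\mathsf a^2,2\tau\mathsf a\mathsf w)$. The limiting cross-covariance starts at zero and stays zero. The tangent covariance solves the linear equation
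$$\dot\Gamma=4\,\mathbb E\big[(\tau\mathsf a\mathsf w)(\tau\mathsf a\mathsf w)^\top\big],\qquad \Gamma(s)=\mathbf e_0\mathbf e_0^\top\ \text{ or }\ 4\Sigma(s),$$
with $\mathsf a\sim\mathcal N(0,\Sigma)$ and $\mathsf w\sim\mathcal N(0,\Gamma)$ independent.

Commutation with $\mathsf P$ again follows from uniqueness. In the second case, $\Gamma(1)\succeq4\Sigma(s)\succ0$. In the first case, the induction on leading blocks applies, because multiplication by $\mathsf a$ is triangular and invertible when $\mathsf a_0\ne0$. ∎

### C.2 Competition between Width and Depth

By (5),
$$L\nabla_{B_l}\mathcal L=G_l\mathsf CZ_l^\top/n,\qquad L\nabla_{A_l}\mathcal L=Q_l\mathsf CH_l^\top/n,$$
where, summing over all samples,
$$\mathsf C_{jk}=L^{-(j+k)/2}\sum(f^0(x)-y)\,x^{2+j+k}.$$

Let $\zeta=\sqrt n\langle u,v\rangle$, which converges in law to $\mathcal N(0,1)$. The vector $h_L-xu$ is $o_P(1)$ and independent of $v$. Hence $f^0(x)=n^{-1/2}(\zeta x+o_P(1))$. With (3), this gives
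$$\mathsf C=n^{-1/2}\big(m_3\zeta\,\mathbf e_0\mathbf e_0^\top+o_P(1)\big)-L^{-p/2}\big(Y_{p+2}\,\mathsf D+o(1)\big),\qquad \mathsf D_{jk}=\mathbf 1\{j+k=p\}. \tag{15}$$

Fix $s\in(0,1)$ and $l=\lceil sL\rceil$. By Lemma 3.2 and Claim C.1, the zeroth columns of $G_l,Z_l,Q_l,H_l$ are within $o_P(1)$ of $v,\bar z_l,\bar q_l,u$.

Let $\Sigma_1,\Sigma_2$ be the Gram matrices of $(G_l,Z_l)$ or of $(Q_l,H_l)$. After orthonormalizing the columns, the corresponding summand of $-\beta_1/\eta$ equals
$$\mathbf e_0^\top\Sigma_1^{1/2}\,\Psi\big(\Sigma_1^{1/2}\mathsf C\,\Sigma_2^{1/2}\big)\,\Sigma_2^{1/2}\mathbf e_0+o_P(1). \tag{16}$$
Recall that $\Psi$ is odd and invariant under positive rescaling.

**Deep regime.** The first term of (15) dominates. By (2), expression (16) is $\operatorname{sgn}(\zeta)\sqrt3+o_P(1)$ for $B_l$, and $2\operatorname{sgn}(\zeta)+o_P(1)$ for $A_l$.

**Wide regime.** The second term dominates. The matrix $\mathsf D$ is invertible, and $\Psi$ is continuous at invertible matrices. So (16) converges, up to sign, to the same expression with $\mathsf C=\mathsf D$ and the limiting Gram matrices.

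Those Gram matrices commute with $\mathsf P$, and $\mathsf P\mathbf e_0=\mathbf e_0$. Since $p$ is odd, $\mathsf P\mathsf D\mathsf P=-\mathsf D$. Conjugation by $\mathsf P$ therefore shows that the limit equals its own negative, so it is zero.

The summands are bounded on the event (6). Property (P3) completes the proof. ∎

## Appendix D: Proof of Theorem 4.1

Write $d=d_{\rm out}$ and $X=(x_1,\dots,x_N)$. Let $E\in\mathbb R^{d\times N}$ have columns $E_i=\frac1d\mathbf 1-\mathbf e_{y_i}$. Its rank $r$ is the number of distinct labels, so $r<N$. Also
$$\mathcal W=\mathbf 1^\perp\cap(\operatorname{ran}E)^\perp,\qquad \dim\mathcal W=d-1-r\ge N-r=\dim\ker E .$$

For $\xi\sim\mathcal N(0,X^\top X)$, define
$$\mathsf K_{ij}=\mathbb E[\phi(\xi_i)\phi(\xi_j)],\qquad \mathsf K'_{ij}=\mathbb E[\phi'(\xi_i)\phi'(\xi_j)].$$
Both matrices are positive definite, since $\xi$ has full support and $\phi,\phi'$ are nonconstant. So is the Schur product $\Lambda=(E^\top E)\odot\mathsf K'$, since no column of $E$ vanishes.

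### D.1 Linearization in the Learning Rate

Let $\dot F=\partial_\eta F_\eta|_{\eta=0}$, and let $v_k$ be the columns of $V$. W.h.p. the hidden operator norms are at most $3$ and the columns of $U,V$ have RMS norm at most $2$. Then the Jacobians $J_l(x_i)=\partial h_L/\partial h_l$ are bounded, and each preactivation moves by a vector $\mathsf d$ with $\|\mathsf d\|=O(\eta)$.

Propagate the perturbation of each block to output $k$ by the initial Jacobian. Apart from $O(\eta^2)$ terms, the error in linearizing is the layer average of
$$\big\langle B_l^\top J_l^\top v_k,\ \phi(a+\mathsf d)-\phi(a)-\phi'(a)\odot\mathsf d\big\rangle .$$
The second argument is entrywise at most $C|\mathsf d|^{3/2}$. Hölder's inequality bounds the expression by $C\|B_l^\top J_l^\top v_k\|_4\|\mathsf d\|^{3/2}$.

Given the other weights, $B_l^\top J_l^\top v_k$ is Gaussian with bounded covariance. Gaussian concentration bounds its $\|\cdot\|_4$ norm uniformly in $l$. Thus, w.h.p.,
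$$F_\eta=F_0+\eta\dot F+O(\eta^{3/2})\qquad(0\le\eta\le1). \tag{17}$$

### D.2 Estimates at Initialization

Fix $s\in(0,1)$ and $l=\lceil sL\rceil$. The forward increments are martingale differences, so $h_k(x_i)=Ux_i+O_P(L^{-1/2})$ uniformly in $k$. It follows that
$$\sqrt nF_0=\Xi+o_P(1),\qquad \Xi=V^\top UX/\sqrt n .$$
The rows of $\Xi$ converge in law to independent $\mathcal N(0,X^\top X)$ vectors. The matrix of loss derivatives is
$$\chi=E+\frac1{d\sqrt n}\Big(I-\frac{\mathbf 1\mathbf 1^\top}d\Big)\Xi+o_P(n^{-1/2}). \tag{18}$$

Let $\mathcal G$ have columns $J_l(x_i)^\top V\chi_i$, and write $\mathcal G=V\chi+\mathcal E$. We claim that, in probability,
$$L\operatorname{Gram}\mathcal E\to(1-s)\Lambda,\qquad \sqrt L\,V^\top\mathcal E/n\to0. \tag{19}$$

For a vector $w$ of bounded norm that is independent of the hidden weights, the tangent increments are also martingale differences. Replacing the features and tangents in them by their leading terms gives
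$$(J_l(x_i)-I)w=\frac1L\sum_{k>l}B_k\big[\phi'(A_kUx_i)\odot A_kw\big]+o_P(L^{-1/2}).$$
Given $U$, $w$ and the $A_k$, these sums have independent Gaussian rows. For an independent standard Gaussian $w$, their Gram matrix times $L$ tends to $(1-s)\mathsf K'$.

Fix $\lambda\in\mathbb R^N$. Apply (P1) to the vertical stack, over $k\le d$, of the matrices $\sum_i\lambda_iE_{ki}(J_l(x_i)-I)$. This gives the first limit in (19) with $E$ in place of $\chi$. The same argument gives $(J_l(x_i)-I)^\top v_k=O_P(L^{-1/2})$, so the replacement is harmless.

For the second limit, $\langle(J_l(x_i)-I)v_k,v_{k'}\rangle$ is a martingale sum of conditional variance $O(1/(nL))$, given $U,V$ with bounded column norms.

### D.3 Contribution of $A_l$

The column space of this update is contained in the span of the vectors
$$\phi'(a_l(x_i))\odot B_l^\top\mathcal G_i=\phi'(A_lUx_i)\odot B_l^\top VE_i+o_P(1).$$
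Their Gram matrix tends to $\Lambda\succ0$.

For $w\in\mathcal W$, the logit $w^\top f(x_j)$ reads this update through the vector $\phi'(A_lUx_j)\odot B_l^\top Vw+o_P(1)$. Its inner product with the $i$-th vector above tends to $\mathsf K'_{ij}\,w^\top E_i=0$. By (P3), the matrices $A_l$ contribute $o_P(1)$ to $\Pi\dot F$.

### D.4 Contribution of $B_l$

Let $Z$ have columns $\phi(a_l(x_i))$, so that $\mathsf K_n=\operatorname{Gram}Z\to\mathsf K$. Up to $o_P(1)$, the matrices $B_l$ contribute to $-\Pi\dot F$ the layer average of
$$\mathcal B_l=\Pi V^\top\Psi(\mathcal GZ^\top)Z/n .$$

**The case $L/n\to0$.** By (18),
$$\mathcal G\lambda=VE\lambda+o_P(1)\quad(\lambda\perp\ker E),\qquad \sqrt L\,\mathcal G\lambda=\sqrt L\,\mathcal E\lambda+o_P(1)\quad(\lambda\in\ker E).$$
By (19), these vectors supply an asymptotically well-conditioned basis of $\operatorname{ran}\mathcal G$. Each is asymptotically orthogonal to $V\mathcal W$. Thus $\mathcal B_l=o_P(1)$, and (P3) gives $\Pi\dot F=o_P(1)$.

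**The case $L/n\to\infty$.** Now $\mathcal G=V\chi+o_P(n^{-1/2})$. Put $\Theta=\Pi\Xi/d$ and $\Omega=\Pi_0\Theta^\top\Theta\Pi_0$, where $\Pi_0$ projects onto $\ker E$. Since $\dim\mathcal W\ge\dim\ker E$, the Gaussian limit of $\Omega$ is almost surely invertible on $\ker E$. Hence the pseudoinverse satisfies $\Omega^+=O_P(1)$.

By (18), the Schur complement of $\Gamma=\operatorname{Gram}\mathcal G$ on $\ker E$ is $n^{-1}(\Omega+o_P(1))$. Block inversion gives $n^{-1}\Gamma^{-1}=\Omega^++o_P(1)$.

For exact Muon,
$$\Psi(\mathcal GZ^\top)Z=\mathcal G\,\mathsf K_n^{1/2}\big(\mathsf K_n^{-1/2}\Gamma^{-1}\mathsf K_n^{-1/2}\big)^{1/2}\mathsf K_n^{1/2}.$$
In addition,
$$\sqrt n\,\Pi V^\top\mathcal G/n=\Theta+\sqrt n\,\Pi(V^\top V/n-I)E+o_P(1),$$
and the coefficient of $E$ is $O_P(1)$.

Let $\mathsf S=(\mathsf K^{-1/2}\Omega^+\mathsf K^{-1/2})^{1/2}$. The range of $\mathsf K^{1/2}\mathsf S$ is $\ker E$, so the term containing $E$ drops out. By continuity of the matrix square root,
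$$\mathcal B_l=\Theta\,\mathsf K^{1/2}\mathsf S\,\mathsf K^{1/2}+o_P(1).$$
The leading term does not depend on $l$.

The identity $\Omega^+\Omega\Omega^+=\Omega^+$ shows that $\mathsf S\mathsf K^{1/2}\Omega\mathsf K^{1/2}\mathsf S$ is the orthogonal projection $\Pi'$ onto $\mathsf K^{-1/2}\ker E$. Therefore the leading term has squared Frobenius norm
$$\gamma^2=\operatorname{tr}(\Pi'\mathsf K)>0,$$
which is deterministic. By (P3), $\|\Pi\dot F\|_F\to\gamma$ in probability.

Finally, $F_0=o_P(1)$. Choosing $\eta_0$ small in (17) proves the theorem. ∎
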